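# Which Update Sequences Admit the Offline Ratio? A Dichotomy for Dynamic Monotone Submodular Maximization Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline, a monotone submodular function can be maximized over a matroid within a factor $1-1/e$. Under arbitrary insertions and deletions, this ratio costs almost a full recomputation per update. We determine which update sequences are responsible. We count oracle queries, assume an oblivious adversary, and allow queries only on elements that are currently present. In this model we prove a dichotomy for every class of update sequences that is closed under removing elements. If the class excludes one explicit pattern at some size $t$, then a $(1-1/e-\varepsilon)$-approximation can be maintained over any matroid of rank $k$ with $(k\log n)^{O_{\varepsilon,t}(1)}$ expected amortized queries, where $n$ is the number of updates. Otherwise, an absolute constant ratio below $1-1/e$ requires $\Omega(n/\log^5 n)$ amortized queries on infinitely many sequences of the class, even for a cardinality constraint with $k=O(\log n)$. Both halves follow from bounds that hold for each individual sequence.

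## Introduction

Many selection problems combine an objective with diminishing returns and a system of quotas. They are modeled as the maximization of a monotone submodular function over a matroid. Continuous greedy attains the ratio $1-1/e$ (Călinescu et al. 2011), and polynomially many queries cannot do better (Nemhauser and Wolsey 1978).

The known guarantees are much weaker when elements are inserted and deleted. Gao, Zhang, and Zhang (2026) maintain a $(0.3178-\varepsilon)$-approximation with $\tilde O_\varepsilon(k^3)$ amortized queries by simulating the one-pass streaming algorithm of Feldman et al. (2022). The same streaming paper reaches $1-1/e-\varepsilon$ with a constant number of passes, so one may hope to simulate several passes too. In general this is impossible: the ratio $0.584$ already needs $\Omega(n/k^3)$ amortized queries (Chen and Peng 2022).

That lower bound uses one particular order of updates. An application usually comes with its own order, set by an expiry policy or by the way users come and go. We ask for which orders the offline ratio can be maintained efficiently.

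**Our Contributions.** All results concern monotone objectives, oblivious adversaries, and queries restricted to present elements. We call an update sequence a *schedule*. In a *$t$-obstruction*, $t$ elements remain present while the following happens $t$ times: $t$ further elements arrive, and then one of them leaves. We also define a *load* $W_s$ for each schedule and each $s\ge1$. Roughly, it counts over all elements how often, during the element's lifetime, $s$ elements arrive and one of them leaves.

1. **A dichotomy** (Theorem 13). Consider a class of schedules closed under removing elements. If it excludes $t$-obstructions for some $t$, then $1-1/e-\varepsilon$ costs $\mathrm{poly}(k,\log n)$ amortized queries for each fixed $\varepsilon$, over all matroids. Otherwise, some constant ratio $\rho_0<1-1/e$ costs $\tilde\Omega(n)$ on infinitely many of its schedules.
2. **Algorithms for every schedule** (Theorems 3 and 8). The ratio $1-1/e-\varepsilon$ can be maintained with $W_1(\log n)^{O_\varepsilon(1)}$ expected queries in total. For fixed $s$, it can also be maintained with $W_s(k\log n)^{O_{\varepsilon,s}(1)}$. Neither algorithm is told the deletion times.
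3. **A lower bound for every schedule** (Theorem 12). For $s\ge C\log n$, the ratio $\rho_0$ needs $\Omega(W_s/\log^3n)-O(n)$ queries, even if the schedule is known in advance.

Two examples show where the boundary lies. A large, shrinking catalog may be visited by any number of short-lived elements, a constant number at a time, and the offline ratio stays cheap. In contrast, take an insertion-only stream and immediately undo one out of every $\Theta(\log n)$ insertions. The offline ratio then costs nearly a recomputation per update.

The exponents in our upper bounds are large, and $\rho_0$ is only slightly below $1-1/e$.

| schedules | constraint | ratio | amortized queries | reference |
|---|---|---|---|---|
| all | matroid | $0.3178-\varepsilon$ | $\tilde O_\varepsilon(k^3)$ | Gao, Zhang, and Zhang (2026) |
| all | matroid | $0.25-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$ | Banihashem et al. (2026) |
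| sliding window | matroid | $0.3178$ | $\mathrm{poly}(k,\log n)$ | Peng and Rubinstein (2023) |
| insertions only | matroid | $1-1/e-\varepsilon$ | $k^{\tilde O(1/\varepsilon^2)}\log n$ | Chen and Peng (2022) |
| one family | cardinality | $0.584$ | $\Omega(n/k^3)$ | Chen and Peng (2022) |
| each schedule | matroid | $1-1/e-\varepsilon$ | $(W_1/n)(\log n)^{O_\varepsilon(1)}$ | **this paper** |
| each schedule | matroid | $1-1/e-\varepsilon$ | $(W_s/n)(k\log n)^{O_{\varepsilon,s}(1)}$ | **this paper** |
| each schedule | cardinality | $\rho_0$ | $\tilde\Omega(W_{\lceil C\log n\rceil}/n)-O(1)$ | **this paper** |

Table 1: Earlier bounds and ours.

**Related Work.** The dynamic problem goes back to Lattanzi et al. (2020) and Monemizadeh (2020). The first matroid algorithms had ratio $1/4-\varepsilon$ (Dütting et al. 2023; Banihashem et al. 2024). For sliding windows, Epasto et al. (2017) obtain $1/2-\varepsilon$ under a cardinality constraint while also saving memory, which we do not attempt. Hajiaghayi, Mittal, and Monemizadeh (2026) show that $0.3178$ is optimal for one semi-streaming pass, and Terao (2026) gives an offline algorithm with nearly linearly many queries. Fu, Zhang, and Tao (2026) prove that one arrival holds polynomial-query algorithms with small recourse to $2-\sqrt2$. We do not restrict recourse.

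Our first algorithm uses the potential of Buchbinder and Feldman (2024), which derives from Filmus and Ward (2014), and the swap rule of Chakrabarti and Kale (2015). Its doubling of capacities follows Clarkson (1995) and congestion balancing (Bernstein, Probst Gutenberg, and Saranurak 2020). Our second algorithm places a no-regret learner at each greedy step, as Streeter and Golovin (2008) do. It also uses the random levels of Banihashem et al. (2024) and Gao, Zhang, and Zhang (2026).

Our lower bound combines the hidden matching of Chen and Peng (2022) with hiding by symmetry (Mirrokni, Schapira, and Vondrák 2008). It also uses a tangent-line profile of the kind found in Huang et al. (2022) and Fu, Zhang, and Tao (2026).

## Preliminaries

**Submodular Functions.** Write $f(A\mid S)=f(S\cup A)-f(S)$. The objective $f$ is monotone and submodular, so $f(u\mid S)$ is nonnegative and nonincreasing in $S$. Subtracting a constant, we assume $f(\emptyset)=0$.

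**Matroids.** The matroid $\mathcal M$ has rank at most $k$ and independence polytope $P_{\mathcal M}$. Its contraction by $R$ is $\mathcal M/R$. The *excess* of a vector $y\ge0$ is
$$\mathrm{ex}_{\mathcal M}(y)=\max_F\,\big(y(F)-\mathrm{rank}(F)\big).$$
It is convex in $y$, and the maximum is attained at a flat.

**Theorem 1** (Greene and Magnanti 1975). *Let $S$ and $O$ be independent, and let $S_1,\dots,S_\ell$ partition $S$. Then $O$ has a partition $O_1,\dots,O_\ell$ with $O_j$ independent in $\mathcal M/(S\setminus S_j)$ for every $j$.*

This is usually stated for bases. The form above follows by extending both sets to bases.

**Theorem 2** (Edmonds 1970; Grötschel, Lovász, and Schrijver 1988; Călinescu et al. 2011). *Every maximal $y'\in P_{\mathcal M}$ with $y'\le y$ satisfies $\|y-y'\|_1=\mathrm{ex}_{\mathcal M}(y)$. Each of the following takes a number of membership queries polynomial in the support of $y$:*

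- *extending a given feasible vector below $y$ to such a $y'$;*
- *finding a set that attains the excess;*
- *rounding $y\in P_{\mathcal M}$ to a random independent set whose expected value, for any submodular function, is at least the multilinear extension at $y$.*

**Dynamic Model.** A schedule consists of $n\ge4$ updates and starts from the empty set. Each element is inserted once and deleted at most once; a returning element is treated as a parallel copy. Time $t$ is the moment after update $t$. Present elements are *live*, and $S^\circ$ denotes the live part of a set or vector $S$.

At each time the algorithm outputs a live independent set, and $\mathrm{OPT}$ denotes the best value of such a set. We count value and membership queries, which may involve only live elements. The schedule, $f$ and $\mathcal M$ are fixed before the algorithm tosses its coins. Our algorithms are given $n$ and $k\le n$.

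**Rounds and Obstructions.** Relative to an interval of updates, an element is *new* if it is inserted in the interval and *old* if it was inserted earlier.

Fix $s\ge1$ and cut the schedule from left to right into *$s$-rounds*. A deletion opens the next round exactly when it removes one of at least $s$ live new elements of the current round. The *size* of an interval is the number of elements that are live at some time in it. The *load* $W_s$ is the total size of the $s$-rounds, so $n/2\le W_s\le n^2$.

For example, $W_1\le2n$ if deletions are first-in first-out, or if all insertions precede all deletions. In both cases each element meets at most two rounds.

A *$t$-obstruction* consists of disjoint $t$-element sets $L,C_1,\dots,C_t$ and elements $r_j\in C_j$ such that:

- $L$ is inserted before any element of $C_1$;
- $r_j$ is deleted, and all of $L\cup C_j$ is live just before this;
- $C_{j+1}$ is inserted after $r_j$ is deleted.

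**Epochs and Guesses.** Our algorithms cut the schedule into *epochs* and restart in each. Fix $\varepsilon\le1/4$, and put $\ell=\lceil1/\varepsilon\rceil$ and $\omega=1+1/\ell$. Then $\omega^{-\ell}=1/e+O(\varepsilon)$. The constants in $O(\varepsilon)$ are always absolute.

A subroutine receives a number $\tau$ and sees only non-loops with $f(\{u\})\le\tau$. It is *$\tau$-correct* if its output has value at least $(1-1/e)\mathrm{OPT}-O(\varepsilon)\tau$ whenever the optimum of its instance satisfies $\mathrm{OPT}\le\tau$.

Such a subroutine suffices, by a standard argument (Monemizadeh 2020). For each power of two $\tau$, run a copy on the non-loops with $\varepsilon\tau/k\le f(\{u\})\le\tau$, and return the best output. Each element enters $O(\log(k/\varepsilon))$ copies. The copy with $\mathrm{OPT}\le\tau<2\,\mathrm{OPT}$ loses at most $\varepsilon\tau$ of the optimum. This gives the ratio $1-1/e-O(\varepsilon)$, and we rescale $\varepsilon$ at the end.

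## Dynamic Algorithm When No New Element Is Deleted

We first treat an epoch in which only old elements are deleted. The algorithm maintains a constant number of passes of local search. When one pass changes, all later passes are recomputed, so the aim is to make such changes rare.

**The Potential.** Give each element $u$ parallel copies $(u,1),\dots,(u,\ell)$, one per *color*. For a set $S$ of copies, let $S_j$ be its part of color $j$. For $J\subseteq[\ell]$, let $S[J]$ be the set of elements that occur in $S$ with a color in $J$. Let $\varphi_d(S)$ be the average of $f(S[J])$ over $|J|=d$, and define
$$g(S)=\sum_{d=1}^{\ell}\frac{\omega^{d-1}}{d}\,\varphi_d(S).$$
This function is monotone and submodular, and one evaluation costs $2^\ell$ queries. With $\Gamma=e(1+\ln\ell)$ we have $g\le\Gamma\varphi_\ell$, and every marginal of a single copy is at most $\Gamma\tau$. Set
$$\eta=\frac{\varepsilon^2\tau}{8\ell},\qquad D=\Big\lceil\frac{\Gamma\tau}{2\eta}\Big\rceil+2,\qquad m=\Big\lceil\frac{\log_2(2n)}{\varepsilon}\Big\rceil .$$

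**Levels and Phases.** The data structure is a chain of at most $D$ *levels*. A level is created with a live independent *input* $S^{\rm in}$ and draws a uniformly random order $\prec$ on it. Level $1$ has input $\emptyset$, and level $D$ only stores its input.

Every other level works in *phases*. A phase begins with the *snapshot* $S=(S^{\rm in})^\circ$ and gives each $a\in S_j$ the weight
$$w(a)=g\big(a\mid(S\setminus S_j)\cup\{b\in S_j:b\prec a\}\big).$$
Thus $w(S_j)=g(S_j\mid S\setminus S_j)$. The phase ends, and the next begins, as soon as for some $j$
$$\mathrm{loss}_j:=g(S\setminus S_j)-g\big((S\setminus S_j)^\circ\big)+w(S_j\setminus S_j^\circ)>\eta .$$
All deeper levels are then discarded.

**Scans.** A scan looks for an improvement that removes elements of only one color. It accepts an element $u$ with a probability governed by a *capacity* $\kappa_u$. New elements have infinite capacity.

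```
Algorithm 1: SCAN(E)
for each color j:  A_j ← ∅,  X_j ← S_j°,  B_j ← (S \ S_j)°
for each u in E and each pair of colors (i, j):
    a ← (u, i),  w ← g(a | S° ∪ A_j)
    if w = 0: reject this proposal
    if B_j ∪ X_j + a is dependent:
        b ← the lightest element of X_j on its circuit
        if there is no such b, or w ≤ (1+ε) w(b): reject this proposal
    with probability 1 − min{1, κ_u / w}: skip this proposal
    pick: add a, with weight w, to A_j and X_j; remove b (if any) from X_j
    if w(A_1) + ... + w(A_ℓ) ≥ ετ:
        succeed with B_j ∪ X_j, for the j with the heaviest A_j
```

The element $b$ is found by binary search over $X_j$ sorted by weight. An element is *skipped* if one of its proposals is. A scan that exhausts the old elements without succeeding *fails*.

```
Algorithm 2: PHASE
κ_u ← Γτ / n for every old u
while fewer than m failures have been counted:
    run SCAN(live old elements)
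    if it succeeds:
        create the next level with its result as input
        wait until the deleted picks of this scan weigh more than η
        discard all deeper levels
    else if the skipped elements have total capacity at most 8Γτ:
        double their capacities and count a failure
run SCAN(new elements), and keep it open for later insertions
if it succeeds: create the next level with its result as input
```

While the last scan is open, deleted elements are removed from its sets $B_j$ and $X_j$. Each update is processed from level $1$ downward. The output is the live part of the deepest level's input, without its colors.

**Theorem 3.** *For every fixed $\varepsilon>0$ there is an algorithm that, for every schedule, monotone submodular function and matroid, maintains a $(1-1/e-\varepsilon)$-approximation with probability one. It makes $W_1(\log n)^{O_\varepsilon(1)}$ queries in expectation.*

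## Analysis

We take the $1$-rounds as epochs. It suffices to show that the data structure is $\tau$-correct and costs $N(\log n)^{O_\varepsilon(1)}$ on an epoch of size $N$.

**Approximation Guarantee.**

**Lemma 4.** *If a level with snapshot $S$ has a next level with input $S'$, then $g(S'^\circ)\ge g(S)+2\eta$.*

*Proof.* Let $S'=B_j\cup X_j$. Order $X_j$ by listing its members from $S_j$ according to $\prec$, and then its picks chronologically. The weight of each member was measured against a superset of $B_j^\circ$ and of its live predecessors. Hence
$$g(S'^\circ)\ge g\big((S\setminus S_j)^\circ\big)+w(X_j^\circ).$$
A swap removes at most a $1/(1+\varepsilon)$ fraction of the weight it adds, and $w(A_j)\ge\varepsilon\tau/\ell$. So the picks raised the weight of $X_j$ by at least $4\eta$. The deleted picks weigh at most $\eta$. Therefore $w(X_j^\circ)\ge w(S_j)-w(S_j\setminus S_j^\circ)+3\eta$. The claim follows from $g(S)=g(S\setminus S_j)+w(S_j)$ and $\mathrm{loss}_j\le\eta$. □

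**Lemma 5.** *The data structure is $\tau$-correct.*

*Proof.* Suppose $\mathrm{OPT}\le\tau$, so that live independent sets have $g\le\Gamma\tau<2\eta(D-1)$. By Lemma 4, level $D$ does not exist. The deepest level has therefore counted $m$ failures, and its open scan has not succeeded. Let $S$ be its snapshot and $O$ an optimal solution.

Each old element of $O$ took part in all $m$ counted failures. It was skipped in at most $\lceil\log_2n\rceil\le\varepsilon m$ of them, because a capacity of $\Gamma\tau$ prevents skipping. Average the marginals of $O$, taken along a fixed order, over these failures. For one of them, the set $O'\subseteq O$ of elements not skipped in it has $f(O')\ge(1-\varepsilon)f(O)$.

Let $\bar A_j$ be the union of the sets $A_j$ of that scan and of the open scan. Then $\sum_jw(\bar A_j)\le2\varepsilon\tau$. Partition $O'$ into sets $O_j$ by Theorem 1, and fix colors $i,j$.

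For $a\in O_j\times\{i\}$ put $\mu(a)=g(a\mid S\cup\bar A_j)$. Suppose $\mu(a)\ge(1+\varepsilon)\theta>0$. Then $a$ was neither picked nor skipped, so it was rejected because of its circuit. Thus $a$ is spanned by $S\setminus S_j$ and the members of $S_j\cup\bar A_j$ of weight at least $\theta$. Since $O_j$ is independent after contracting $S\setminus S_j$, there are at least as many such members as such $a$. Integrating over $\theta$ gives
$$\sum_a\mu(a)\le(1+\varepsilon)\big(w(S_j)+w(\bar A_j)\big).$$
Also $g(\bar A_j\mid S)\le w(\bar A_j)$. Summing over $j$, we obtain for every color $i$
$$g(O'\times\{i\}\mid S)\le(1+\varepsilon)\sum_jw(S_j)+6\varepsilon\tau. \tag{1}$$

Write $\varphi_d=\varphi_d(S)$. The definition of $g$ gives
$$\sum_jw(S_j)=\sum_d\omega^{d-1}(\varphi_d-\varphi_{d-1})\le e\varphi_\ell,$$
$$\frac1\ell\sum_ig(O'\times\{i\}\mid S)\ge\frac1\ell\sum_d\omega^{d-1}\big(f(O')-\varphi_d\big).$$
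Substitute both into the average of (1) over $i$. The terms $\omega^d\varphi_d-\omega^{d-1}\varphi_{d-1}$ telescope, leaving
$$(\omega^\ell-1)f(O')\le(\omega^\ell+e\varepsilon)\varphi_\ell+6\varepsilon\tau .$$
Hence $\varphi_\ell\ge(1-1/e)\mathrm{OPT}-O(\varepsilon)\tau$.

Finally, $g(S)-g(S^\circ)\le\mathrm{loss}_1\le\eta$, and $\varphi_\ell$ has coefficient at least $1/\ell$ in $g$. So the output has value $\varphi_\ell(S^\circ)\ge\varphi_\ell-\ell\eta\ge\varphi_\ell-\varepsilon\tau$. □

**Query Complexity.** The picks of a scan weigh at most $\varepsilon\tau+\Gamma\tau\le2\Gamma\tau$. Every input therefore has $g(S^{\rm in})\le2D\Gamma\tau=O_\varepsilon(\tau)$, even when $\mathrm{OPT}>\tau$.

**Lemma 6.** *Given the history before its creation, a level has $O_\varepsilon(\log n)$ phases in expectation.*

*Proof.* Each completed phase ends with $\mathrm{loss}_j>\eta$ for some $j$. We bound the sum of $\mathrm{loss}_j$ over the phases. Its first two terms telescope to at most $g(S^{\rm in})$.

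List $Y=S_j^{\rm in}$ as $a_1,a_2,\dots$ in reverse order of deletion. The remaining terms sum to at most
$$\sum_ig\big(a_i\mid\{a_h:h<i,\ a_h\prec a_i\}\big).$$
Generate $\prec$ by independent uniform priorities, and let $Y_p$ contain each member of $Y$ independently with probability $p$. The expectation of the sum is $\int_0^1\psi(p)\,dp$, where
$$\psi(p)=\sum_i\mathbb E\,g\big(a_i\mid Y_p\cap\{a_1,\dots,a_{i-1}\}\big).$$
We have $p\,\psi(p)=\mathbb E\,g(Y_p)\le g(Y)$ and $\psi(p)\le k\,g(Y)$. So the integral is at most $(1+\ln k)g(Y)$. □

**Lemma 7.** *Given the history before its start, a phase runs $O_\varepsilon(\log n)$ scans in expectation.*

*Proof.* Condition on the history before a scan of old elements. A coin tossed for $u$ contributes expected pick weight $\min\{w,\kappa_u\}$, which equals $\kappa_u$ whenever a skip is possible. The expected capacity of the skipped elements is thus at most the expected pick weight, which is at most $2\Gamma\tau$. It exceeds $8\Gamma\tau$ with probability at most $1/4$.

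Order the live old elements by deletion time, and let $Q$ be the longest prefix of capacity at most $\eta/(4\ell^2)$. Each element has $\ell^2$ proposals, so the picks from $Q$ have expected weight at most $\eta/4$. They weigh more than $\eta$ with probability at most $1/4$.

Call the scan *good* if neither event occurs. A good failure is counted. A good success is followed by another scan in the same phase only after capacity more than $\eta/(4\ell^2)$ has been deleted. The phase creates capacity at most $\Gamma\tau+8\Gamma\tau m$ in total. Hence it has $O_\varepsilon(m)$ good scans, and each scan is good with conditional probability at least $1/2$. □

*Proof of Theorem 3.* By Lemmas 6 and 7, a level runs $O_\varepsilon(\log^2n)$ scans in conditional expectation. Each scan creates at most one next level. Since $D=O_\varepsilon(1)$, an epoch has $(\log n)^{O_\varepsilon(1)}$ scans and phases in expectation. Each costs $O_\varepsilon(N\log n)$ queries, and checking the losses costs $O_\varepsilon(1)$ per deletion. Sum over the guesses and the rounds, and apply Lemma 5. □

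## Dynamic Algorithm When Few New Elements Are Live

We now treat an epoch of size $N$ in which at most $s$ new elements are live at any time. Both old and new elements may be deleted. In this section, *polynomial* means $(k\log n)^{O_{\varepsilon,s}(1)}$.

For a vector $x\ge0$ on the old elements, let $\mathcal R(x)$ contain each live old $u$ independently with probability $1-e^{-x_u}$. Define
$$G(x,A)=\mathbb E\,f(\mathcal R(x)\cup A).$$
For live $u$ we have $\partial_uG(x,A)=\mathbb E\,f(u\mid\mathcal R(x)\cup A)$, and for deleted $u$ the derivative is $0$. These derivatives lie in $[0,\tau]$ and are nonincreasing in $x$ and $A$. In particular, $G$ is concave along nonnegative directions. Deletions can only decrease $G$.

Let an optimal solution have old part $O$ and new part $R$. We can try every $R$, but cannot examine all old elements for each. The way out is the inequality
$$G(x,O)+\big(G(x,R)-G(x,\emptyset)\big)\ge G(x,O\cup R)\ge\mathrm{OPT}, \tag{2}$$
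whose first term does not involve $R$. At step $d$ of continuous greedy we use the objective
$$\Phi_d(x)=\frac d\ell\,G(x,R)+\Big(1-\frac d\ell\Big)G(x,\emptyset).$$
Raising $d$ collects the bracketed term of (2). The chosen direction only has to compete with $G(x,O)$, a benchmark shared by all $R$, and it can be learned from few mistakes.

Two further devices handle conflicts with $R$ in the matroid. A *core* confines the valuable elements to a flat of constant rank, and a *span test* spreads the direction inside that flat.

**Sampling.** All our vectors have mass $O(k)$, so the relevant values of $f$ have second moment $O(k^2\tau^2)$. Polynomially many samples therefore estimate $G$ and its derivatives within $\tau$ divided by any polynomial. Every sampling routine is amplified to error probability $n^{-c}$, with $c$ large enough for a union bound over the run.

For $y$ of mass at most $2k$, its *sparsification* $\hat y$ has independent coordinates $\hat y_u=\mathrm{Poisson}(\nu y_u)/\nu$. For a large enough polynomial $\nu$ it has two properties.

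- **(S1)** $\mathbb E\,G(x+\hat y,A)\ge(1-\varepsilon)G(x+y,A)$. Indeed, the left side equals $G(x+\nu(1-e^{-1/\nu})y,A)$, and concavity applies.
- **(S2)** In any fixed matroid of rank at most $k$, $|\mathrm{ex}(\hat y)-\mathrm{ex}(y)|$ is at most $\varepsilon$, both with high probability and in expectation. This is a Chernoff bound over the at most $(n+1)^k$ flats.

**The Core.** Put $q=\varepsilon/s$ and $\theta_i=\varepsilon\tau/(i+s+3)$. Let $h_0$ be the least integer with $\sum_{i<h_0}q\theta_i/2>\tau$. It depends only on $\varepsilon$ and $s$.

Start from $Z_0=\emptyset$. Let $V_i$ be the set of live old $u\notin\mathrm{span}(Z_i)$ with $\partial_uG(q\mathbf 1_{Z_i},\emptyset)>\theta_i$. These derivatives are computed exactly. If $V_i$ has a live member and $i<h_0$, add a uniformly random one to form $Z_{i+1}$. Otherwise stop, with *core* $Z=Z_i$, $h=i$ and $x_0=q\mathbf 1_Z$. When the member drawn from $V_i$ is deleted, resume from $Z_i$ and rebuild everything described below.

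Each addition raises $G(q\mathbf 1_{Z_i},\emptyset)$ by at least $q\theta_i/2$, and $Z$ is live and independent. So $h<h_0$ whenever $\mathrm{OPT}\le\tau$. Call the old elements in $\mathrm{span}(Z)$ *heavy* and the others *light*. If $h<h_0$, every light element has derivative at most $\theta_h$ at every $x\ge x_0$.

**Nodes and Learners.** We keep a tree of depth $\ell$ whose nodes are vectors, with root $x_0$. A node $x$ of depth $d<\ell$ has a collection of *learners*. A learner consists of:

- a guess $U\in[0,\tau]$ that is a multiple of $\varepsilon\tau$;
- *slots* $i=1,\dots,p$, where $p\le h$, each with a set $F_i$ of heavy elements, an integer $r_i\ge\mathrm{rank}(F_i)$, and a distribution $\mu_i$ on $F_i$;
- a distribution $\mu_0$ on the light elements and one dummy.

Its *direction* is $y=\mu_1+\dots+\mu_p+k\mu_0$, ignoring the dummy, and its *child* is the node $x'=x+y/\ell$. A fresh node has one learner for each pair $(U,p)$. These have uniform distributions, $r_i=h$, and $F_i$ equal to the set of all heavy elements. Set
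$$\beta=\Big(\frac{\varepsilon}{h_0^2}\Big)^{h_0},\qquad\gamma=\frac{\beta}{4h_0},\qquad\zeta=\frac{\gamma}{4k},\qquad T=\Big\lceil\frac{16k^2\ln(n+1)}{\gamma^2}\Big\rceil .$$

A *correction* specifies payoffs in $[0,\tau]$ for each distribution; unspecified payoffs are $0$. It multiplies each probability by $\exp(\zeta\cdot\text{payoff}/\tau)$, renormalizes, and replaces the child by a fresh node. A learner is *retired* at its $(T+1)$-st correction.

**Tests.** Given $R$, a learner at a node $x$ of depth $d$ takes three tests. Each failure causes a correction.

1. *Value test.* Estimate $\Delta=\ell\big(\Phi_{d+1}(x')-\Phi_{d+1}(x)\big)+\Phi_{d+1}(x')-U$ within $\varepsilon\tau/4$. Fail if the estimate is below $-\varepsilon\tau$. The payoff of $u$, in every distribution, is then $\partial_u\Phi_{d+1}(x')$, estimated within $\varepsilon\tau/(16k)$.
2. *Excess test.* Sparsify $k\mu_0^\circ$, and fail if the result has excess at least $1$ in $\mathcal M$. Let $F$ be a flat attaining it. In $\mu_0$, pay $\tau$ to the dummy and to the live elements outside $F$.
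3. *Span test.* For each slot $i$, estimate within $\beta/4$ the probability that $r_i$ draws from $\mu_i$ fail to be distinct, live and independent. Fail if an estimate exceeds $3\beta/4$. For that slot, find a set $Y$ of fewer than $r_i$ live elements such that $\mathrm{span}(Y)$ and the deleted elements together have $\mu_i$-mass at least $\gamma$. In $\mu_i$, pay $\tau$ to the live elements outside $\mathrm{span}(Y)$.

A failed span test also *spawns* a learner at the same node, provided that $F_i^\circ\cap\mathrm{span}(Y)$ is nonempty. The spawned learner uses this set in place of $F_i$ and $r_i-1$ in place of $r_i$. It inherits the other parameters and starts with uniform distributions and no corrections.

The set $Y$ is found by sampling. After a failure there is a $j<r_i$ such that, with probability at least $\beta/(2h_0)=2\gamma$, draw $j+1$ is deleted or is spanned by the earlier live draws. The live members of $j$ random draws are thus a suitable $Y$ with probability at least $\gamma$. Checking a candidate takes $N$ queries.

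**Updates.** After every update, traverse the tree once for each independent set $R$ of live new elements. At a node, test and correct each learner, including those just spawned, until it passes all three tests or is retired. Then visit the children of the remaining learners.

At a leaf $x_0+\bar y$, do the following $O_{\varepsilon,s}(\log n)$ times.

1. Sparsify $\bar y^\circ$ to $\hat y$.
2. Take a maximal vector of $P_{\mathcal M/R}$ below the heavy part of $\hat y$, and extend it to a maximal $y'\le\hat y$.
3. Take a maximal $Z'\subseteq Z$ that is independent in $\mathcal M/R$.
4. Round $(q\mathbf 1_{Z'}+y')/(1+q)\in P_{\mathcal M/R}$ and add $R$.

Output the best set found.

**Theorem 8.** *For every fixed $\varepsilon>0$ and $s\ge1$ there is an algorithm with the following guarantee for every schedule, monotone submodular function and matroid. With probability at least $1-1/n$, it maintains a $(1-1/e-\varepsilon)$-approximation at all times. It makes $W_s(k\log n)^{O_{\varepsilon,s}(1)}$ queries in expectation.*

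**Approximation Guarantee.** Assume that no sampling routine errs. Fix a time with $\mathrm{OPT}\le\tau$ and an optimal solution $O\cup R$, and consider the traversal for this $R$. Let $o_1,\dots,o_p$ be the heavy elements of $O$, so $p\le h$.

A learner at $x$ *fits* if it has $p$ slots with $o_i\in F_i$, and its guess $U$ is the largest multiple of $\varepsilon\tau$ not above the current value of $\min\{\tau,G(x,O)\}$.

**Lemma 9.** *At every internal node visited, some fitting learner passes all three tests.*

*Proof.* One of the node's initial learners fits. As long as the learner under consideration has ever spawned a fitting learner, move to that one. This stops, because $\sum_ir_i$ decreases. We show that the last learner is not retired.

Assign $o_i$ to slot $i$. Assign the light elements of $O$, padded with dummies, to $k$ copies of $\mu_0$. We claim that in every correction so far, this assignment earned at least $\gamma\tau$ more than the learner's expected payoff. Note that $O$ was live at all those times, and that $G(x,O)$ was at least its current value.

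*Value test.* Let $c=\nabla\Phi_{d+1}(x')$, for whichever set of new elements was being tried. Submodularity and monotonicity give
$$c(O)\ge G(x,O)-\Phi_{d+1}(x')\ge U-\Phi_{d+1}(x').$$
Concavity and $\Delta\le-3\varepsilon\tau/4$ give
$$\langle y,c\rangle\le\ell\big(\Phi_{d+1}(x')-\Phi_{d+1}(x)\big)\le c(O)-3\varepsilon\tau/4 .$$
After the estimation errors, the margin is at least $\varepsilon\tau/2$.

*Excess test.* By (S2), $k\mu_0^\circ(F)\ge\mathrm{rank}(F)+1/2$, whereas $|O\cap F|\le\mathrm{rank}(F)$. The margin is at least $\tau/2$.

*Span test.* No fitting learner was spawned, so $o_i\notin\mathrm{span}(Y)$. The margin is at least $\gamma\tau$.

After $T'$ corrections, each of the at most $2k$ assigned positions has regret at most $\tau(\ln(n+1)/\zeta+\zeta T')$, by the standard bound for multiplicative weights (Freund and Schapire 1997). Hence $\gamma T'\le2k\ln(n+1)/\zeta+\gamma T'/2$, and so $T'\le T$. □

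**Lemma 10.** *Let $y$ be the direction of a fitting learner that passes the tests. In $\mathcal M/R$, the heavy part of $y^\circ$ has excess at most $\varepsilon$, and $y^\circ$ has excess at most $h+s+2$.*

*Proof.* Let $F$ be a flat that does not contain $F_i$. Then $F\cap F_i$ has rank below $r_i$. If $F$ and the deleted elements together have $\mu_i$-mass $a$, the span test gives $a^{r_i}\le\beta$. So $a\le\varepsilon/h_0^2$.

Start from the independent set $R\cup\{o_1,\dots,o_p\}$ and replace each $o_i$ in turn by a draw from $\mu_i$. The span of the other members does not contain $o_i$. Each replacement therefore keeps the set live and independent, except with probability $\varepsilon/h_0^2$. The final tuple has excess $0$ with probability at least $1-\varepsilon/h_0$, and excess at most $h_0$ otherwise. Convexity proves the first claim.

By the excess test and (S2), $k\mu_0^\circ$ has excess at most $2$ in $\mathcal M$. Contracting $R$ adds at most $s$, and the heavy part adds at most $h$. □

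**Lemma 11.** *The subroutine is $\tau$-correct with high probability.*

*Proof.* Follow the learners of Lemma 9 from the root to a leaf. At depth $d$,
$$\Phi_{d+1}(x)=\Phi_d(x)+\big(G(x,R)-G(x,\emptyset)\big)/\ell .$$
By (2), $U+G(x,R)-G(x,\emptyset)\ge\mathrm{OPT}-\varepsilon\tau$. The value test gives $\Delta\ge-2\varepsilon\tau$. Together these yield
$$\omega\,\Phi_{d+1}(x')\ge\Phi_d(x)+(\mathrm{OPT}-3\varepsilon\tau)/\ell .$$
Since $\Phi_0\ge0$, the leaf satisfies $G(x_0+\bar y,R)\ge(1-\omega^{-\ell})(\mathrm{OPT}-3\varepsilon\tau)$.

The vector $\bar y$ is the average of the $\ell$ directions, so it obeys the bounds of Lemma 10. By (S2) and Theorem 2, passing from $\hat y$ to $y'$ removes, in expectation, heavy mass at most $2\varepsilon$ and light mass at most $h+s+3$. This costs at most $2\varepsilon\tau+(h+s+3)\theta_h=3\varepsilon\tau$.

Passing from $Z$ to $Z'$ costs at most $sq\tau=\varepsilon\tau$. Sparsifying and scaling each lose a factor of at most $1-\varepsilon$. Rounding loses nothing, because $1-e^{-z}\le z$. So one trial has expected value at least $(1-1/e)\mathrm{OPT}-O(\varepsilon)\tau$. Its value lies in $[0,\tau]$, so with probability at least $\varepsilon$ it is at least its mean minus $\varepsilon\tau$. The repetitions complete the proof. □

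**Query Complexity.**

*Proof of Theorem 8.* Split each $s$-round at the first update that makes $s$ of its new elements live. Use the present subroutine before that update. From that update on, no new element of the round is deleted, so the subroutine of Theorem 3 applies.

It remains to bound the cost of the first part. The deletion order is fixed, so each set $V_i$ is drawn from at most $1+\ln n$ times in expectation. The expected number of cores is therefore $O(\log n)^{h_0}$.

A learner spawns at most $T+1$ learners, and chains of spawning have length at most $h_0^2$. Each learner has at most $T+1$ children over time, and the tree has depth $\ell$. For one core, the total number of nodes, learners and corrections is thus polynomial.

Building a core or making a correction costs $N$ times a polynomial. All other work is polynomial per update, and there are $O(N)$ updates. Sum over the guesses and the rounds. □

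## Lower Bound for Every Schedule

In each round we present a group of new elements that may hide a very good solution. The algorithm cannot tell whether it does. To be safe, it must search the old elements for the group's partner. Earlier groups may remain live, and a single short-lived element prevents their reuse. Notation in this section is independent of the two algorithms.

**Theorem 12.** *There are constants $\rho_0<1-1/e$ and $C$ with the following property. For every schedule and every $s\ge C\log n$, there is a cardinality bound $k=O(\log n)$ for which this holds. Suppose that an algorithm queries only live elements and, for every monotone submodular function and every time, is $\rho_0$-approximate with probability at least $2/3$. Then for some such function it makes $\Omega(W_s/\log^3n)-O(n)$ expected value queries. The algorithm may know the schedule.*

**A Numerical Gap.** Let $\alpha=1/20$ and $D_0(t)=e^{-t}$. Let $D_1(t)=e^{-3}(4-t)$ for $t\le3$, and $D_1(t)=e^{-t}$ for $t\ge3$. Both functions are convex and decreasing, and $D_0-D_1$ is nonnegative and nonincreasing.

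On the compact set $\{X\ge0,\ 0\le z\le Z,\ X+Z\le2\}$, define
$$A=1-\tfrac13\Big(e^{-X}+e^{-Z}+e^{-(X+Z)/2}\cosh\tfrac z2\Big),$$
$$B=1-(1-\alpha)e^{-(1-\alpha)(Z-z)-z}-\alpha D_1\big((1-\alpha)(Z-z)\big).$$
Put $K^*=1-\alpha D_1(0)$. We have $A\le1-1/e$, with equality only at $(X,Z,z)=(1,1,0)$. At that point
$$B<0.6251<0.6258<(1-1/e)K^* .$$
By continuity and compactness, a small enough constant $c\in(0,1)$ gives
$$M:=\max(A+cB)<(1-1/e)(1+cK^*).$$
Fix $\gamma\in(0,1/4)$ and $\rho_0<1-1/e$ such that
$$M+3\gamma<\rho_0(1+cK^*-4\gamma). \tag{3}$$
Set $\kappa=\lceil30\gamma^{-1}\ln n\rceil$, $k=2\kappa$ and $\lambda=\lceil4\kappa/\gamma^2\rceil$. Choose $C$ so that $s>\lambda$.

**Choosing the Elements.** Number the $s$-rounds. At the end of each round $j$ except the last, at least $s$ new elements are live, and the next update deletes one of them. Call that one the *trigger* $r_j$, and let the *group* $C_j$ consist of $\lambda$ of the others.

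For an element $u$, let $I_u$ be the interval of non-final rounds in which $u$ is old and at whose end it is live. Then
$$\sum_u|I_u|\ge W_s-2n. \tag{4}$$
Assign each $u$ with $I_u\ne\emptyset$ to a longest dyadic interval contained in $I_u$. If this *block* has length $b$, then $|I_u|<4b$. So $u$ was inserted at most three blocks of that length earlier.

Let $a_J$ be the number of elements assigned to block $J$. By averaging, we can keep only the blocks of one length $b$ and one index modulo $4$, and still have
$$\sum_Ja_Jb\ge\frac{W_s-2n}{16(1+\log_2n)}. \tag{5}$$
The elements assigned to a kept block are inserted after the previous kept block ends. They stay live throughout their own block.

**The Reference Function.** Fix a kept block $J$ with $m=\lfloor a_J/\lambda\rfloor\ge1$. Form disjoint *classes* $L_1,\dots,L_m$ of size $\lambda$ from its assigned elements. For each round $j\in J$, draw an independent uniform *partner* $\sigma_j\in[m]$.

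For a set $S$ of the block's class elements, group elements and triggers, put $x_l=|S\cap L_l|/\kappa$ and $z_i=|S\cap C_i|/\kappa$. Let $\chi\in\{0,1\}^m$ be all ones, all zeros, or uniformly random, each with probability $1/3$. Let $\xi_i$, for $i\in J$, be independent bits of mean $\alpha$. Let $\delta=1$ if $S$ contains a trigger $r_i$ with $\xi_i=1$, and $\delta=0$ otherwise. Define
$$G(S)=1-\mathbb E_\chi\prod_{l:\chi_l=1}e^{-x_l}\prod_{i:\chi_{\sigma_i}=0}e^{-z_i},$$
$$K(S)=1-\mathbb E_\xi\,D_\delta\Big(\sum_{i:\xi_i=0}z_i\Big),$$
$$f_J(S)=\min\{G(S)+cK(S)+\gamma|S|/\kappa,\ 2\}.$$

Nonnegative, nonincreasing, supermodular set functions are closed under products and averages. The exponential factors are of this kind. So is $D_\delta(\cdot)$ for fixed $\xi$, by the properties of $D_0$ and $D_1$ above. Hence $f_J$ is monotone and submodular.

Let $f^0$ be the sum of the functions $f_J$, with the $i$-th kept block multiplied by $(4/\gamma)^i$. All other elements have no effect. During $J$, the later kept blocks have no live elements, and the earlier ones contribute at most $\gamma$ in units of $J$. We use these units below.

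Let $S$ be feasible at the end of round $j\in J$ and disjoint from $L_{\sigma_j}$. We claim that
$$f^0(S)\le M+3\gamma. \tag{6}$$
Put $X=\sum x_l$, $Z=\sum z_i$ and $z=z_j$. For uniform $\chi$, the total exponent in $G$ has mean $(X+Z)/2$. It contains the independent term $a(1-\chi_{\sigma_j})$ for some $a\ge z$. Jensen's inequality applied to the other terms gives $G\le A$.

The only live trigger of the block is $r_j$. Add it to $S$, condition on $\xi_j$, and apply Jensen's inequality again to get $K\le B$. This proves (6).

**Planting an Optimum.** Fix $j\in J$. For each $P\in\{L_{\sigma_j},C_j\}$, choose a uniformly random *hidden set* $H_P\subseteq P$ of size $\kappa$. Let $\phi(y)=e^{-y}$ on $[0,\gamma]$, and $\phi(y)=e^{-\gamma}(1+\gamma-y)$ on $[\gamma,1]$. Put
$$d_P(S)=e^{-|S\cap(P\setminus H_P)|/\kappa}\,\phi\big(|S\cap H_P|/\kappa\big).$$
We obtain $f^j$ from $f^0$ by two changes.

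- In $G$, replace $e^{-x_{\sigma_j}}$ by $d_{L_{\sigma_j}}$, and $e^{-z_j}$ by $d_{C_j}$.
- In $K$, when $\xi_j=0$, replace $D_\delta(t+z_j)$ by $d_{C_j}\cdot D_\delta(t)$, where $t$ is the rest of the sum.

The function $\phi$ is nonnegative, decreasing and convex, so $f^j$ is again monotone and submodular.

Take both hidden sets, and exchange one element of $H_{C_j}$ for $r_j$. This set is feasible at the end of round $j$, and both factors $d_P$ are at most $2\gamma$ on it. Every $\chi$ uses one of the two factors. So $G\ge1-2\gamma$ and $K\ge K^*-2\gamma$, and the optimum of $f^j$ is at least $1+cK^*-4\gamma$.

Now let $S$ be live at some time up to the end of round $j$. If $S$ has at least $2\kappa/\gamma$ elements of the block, both block functions equal $2$.

Otherwise, suppose $|S\cap H_P|\le\gamma\kappa$ for both $P$. Then $d_P(S)=e^{-|S\cap P|/\kappa}$, so $G$ is unchanged. The change in $K$ can matter only if $S$ meets $C_j$. In that case all earlier triggers have been deleted. So $\xi_j=0$ forces $\delta=0$, and $D_0(t+z_j)=e^{-z_j}D_0(t)$. Thus $f^j(S)=f^0(S)$.

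For a fixed $S$ with fewer than $2\kappa/\gamma$ elements of the block, $|S\cap H_P|$ is hypergeometric with mean at most $\gamma\kappa/2$. Therefore every fixed live $S$ satisfies
$$\Pr[f^j(S)\ne f^0(S)]\le2e^{-\gamma\kappa/6}\le2n^{-5}. \tag{7}$$

**Counting Queries.**

*Proof of Theorem 12.* Since $W_s\le n^2$, we may assume that the algorithm makes at most $n^2$ expected queries on every $f^0$. Run it on $f^0$ and $f^j$ with the same coins, up to the end of round $j$. Treat its output at that time as one more query.

The run on $f^0$ is independent of the hidden sets. By (7), the two runs differ with probability at most $2(n^2+1)n^{-5}\le1/12$. The run on $f^j$ is $\rho_0$-approximate with probability at least $2/3$. By (3) and (6), the output on $f^0$ therefore meets $L_{\sigma_j}$ with probability at least $7/12$.

Fix the coins and all partners except $\sigma_j$. No answer of $f^0$ before round $j$ depends on $\sigma_j$. Neither does the answer to a query with at least $2\kappa/\gamma$ elements of the block.

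Any other query in round $j$ *touches* the indices $l$ with $x_l>0$, and the indices $\sigma_i$ with $i<j$ and $z_i>0$. These are at most $2\kappa/\gamma$ indices. The coordinates of $\chi$ are exchangeable, so the answer is the same for all untouched values of $\sigma_j$.

Let $Q=\lfloor\gamma m/(8\kappa)\rfloor$, and simulate round $j$ with these common answers. A simulation that stops after fewer than $Q$ queries touches at most $m/4$ indices, counting its output. If $\sigma_j$ is untouched by the first $Q$ simulated queries, again counting the output, then the real run follows the simulation through them. So the probability that the algorithm makes fewer than $Q$ queries in the round and meets $L_{\sigma_j}$ is at most $1/4$.

Hence the algorithm makes at least $Q$ queries in round $j$ with probability at least $1/3$. We have $Q=\Omega(a_J/\log^2n)-O(1)$. Summing over the rounds and using (5) gives the claimed bound on average over the partners, and hence for some $f^0$. □

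Theorems 3 and 12 match for schedules made of *bundles*, that is, sets of at least $s=\lceil C\log n\rceil$ elements that are inserted consecutively and deleted consecutively. For these, $W_s=W_1$. So on each such schedule, and for ratios between $\rho_0$ and $1-1/e$, the amortized cost in Theorem 3 is optimal up to polylogarithmic factors and a polylogarithmic additive term.

## The Dichotomy

A class of schedules is *hereditary* if it is closed under removing all updates of an element.

**Theorem 13.** *Let $\mathcal C$ be a hereditary class of schedules. Consider monotone submodular objectives, oblivious adversaries, and queries on live elements.*

1. *Suppose that, for some $t$, no schedule in $\mathcal C$ contains a $t$-obstruction. Then for every fixed $\varepsilon>0$, one algorithm maintains a $(1-1/e-\varepsilon)$-approximation on $\mathcal C$ over every matroid, with probability at least $1-1/n$. It makes $(k\log n)^{O_{\varepsilon,t}(1)}$ expected amortized queries.*
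2. *Otherwise, $\mathcal C$ has infinitely many schedules on which every algorithm that is $\rho_0$-approximate in the sense of Theorem 12 needs $\Omega(n/\log^5n)$ expected amortized queries. This holds for a cardinality constraint with $k=O(\log n)$.*

*Proof.* For the first part, divide the $t$-rounds into consecutive stretches of $t$ rounds. Suppose one stretch were contained in $I_u$ for $t$ elements $u$. These elements would form a $t$-obstruction together with $t$ live new elements, including the trigger, from the end of each round in the stretch.

There are at most $n/t$ stretches, so there are at most $n$ such containments in total. An interval that contains $i$ stretches has length at most $(i+2)t$. Inequality (4) holds for every $s$, so $W_t\le(3t+2)n$. Now apply Theorem 8.

For the second part, take a $t$-obstruction with $t$ large, and let $s=\lceil3C\log t\rceil$. Keep $L$ and $s$ elements of each $C_j$, including $r_j$. The resulting schedule lies in $\mathcal C$ and has $t\le n\le2t(s+1)\le t^3$. In particular, $s\ge C\log n$.

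Some update after the first insertion from $C_j$, and no later than the deletion of $r_j$, opens an $s$-round. Indeed, if no earlier one does, then that deletion does. The first insertions from $C_1,\dots,C_t$ therefore lie in distinct rounds, and $L$ is live in all of them. Thus $W_s\ge t^2=\Omega(n^2/\log^2n)$, and Theorem 12 applies. □

## Conclusion

For hereditary classes of schedules, one pattern decides whether the offline ratio can be maintained efficiently. The answer is the same for a cardinality constraint and for general matroids.

Several questions remain open. For an individual schedule, our upper bounds use $W_s$ with constant $s$, while our lower bound needs logarithmic $s$; the range in between is unresolved. The lower bound also uses the fact that deleted elements cannot be queried, and we have not optimized $\rho_0$. Finally, we do not know whether the exponents in Theorems 3 and 8 must grow as $\varepsilon$ decreases.
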